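# Constituency before Movement: A Lower Bound for Two-Stage Learning of Probabilistic Tree Adjoining Grammars

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Clark (2021a) gives a strong learning algorithm for probabilistic Tree Adjoining Grammars (TAGs) that satisfy three structural conditions. Its input is a sample of derived trees. Since a child hears only strings, he suggests obtaining the trees from an earlier stage, in which a probabilistic context-free grammar (PCFG) is learned from strings as in Clark and Fijalkow (2020). He notes that the assumptions of the two algorithms do not fit together well, and leaves open whether they can be combined.

The gap in generative power between the two formalisms does not settle this question. The PCFG is free to overgenerate, provided that it puts the brackets in useful places. Nor need these be the brackets of the target: those of any TAG for the same language would be a start. Clark's own example generates a language that is not context-free, yet an unambiguous context-free grammar finds all of its brackets.

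Here we show that the two-stage plan fails for Clark's class as a whole, however the two grammars are learned. We give one grammar $G$ that has 24 nonterminals, satisfies his three conditions, and is unambiguous even on strings. Parse its sentences with any PCFG, taking the Viterbi parse or a sample from the posterior, and give the trees to any TAG in Clark's normal form. The TAG may relabel the nodes but must keep the brackets. Then on long sentences (of the lengths $5n+2$ at which $G$ completes a cycle):

- If the TAG does not overgenerate, it accepts only an exponentially small fraction of the parsed sentences.
- If it is probabilistic and is allowed to overgenerate, it needs asymptotically at least $6/5$ bits per word for the parsed sentences. A finite-state model already achieves this rate, whereas the source has one bit per word.

So for this source, adjunction learned on top of such a parser gains nothing. The bounds are unconditional, and the failure persists when both grammars have $2^{n^{1/4}}$ nonterminals.

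All we use about the parser is that the analysis inside a constituent depends on a limited amount of information about its context. This excludes decoders that sum over many parses before choosing one, and we show that some such exclusion is necessary. The proofs are in the appendix.

## 2 Definitions

We use Clark's footed simple context-free tree grammars (FCFTGs), which generate the same string languages as TAGs (see Kepser and Rogers, 2011). Terminals and nonterminals have rank 0 or 2. With $A,B,C$ of rank 0 and $F,F',F''$ of rank 2, the productions have the forms

$$A\to a,\qquad F\to f(x,x),$$
$$A\to F(B,C),\qquad F\to F'(B,F''(x,x)),\qquad F\to F'(F''(x,x),B).$$

The first two are *lexical* and the others *branching*. When a node of rank 2 is rewritten, its two subtrees replace the two variables $x$. A tree fragment derived from a nonterminal is called a *stub*. The start symbol $S$ has rank 0 and occurs on no right hand side. A leaf may be the empty word $\lambda$.

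In a *probabilistic* FCFTG each production has a positive weight, the probability of a derivation is the product of the weights used, and these probabilities sum to at most 1. This covers both the top-down and the bottom-up parameterisation. Logarithms are to base 2.

The *span* of a node is the set of string positions below it. The *bracketing* of a tree is the set of its nonempty spans, so it records no labels. For a probabilistic FCFTG $Q$, let $Q(w,T)$ be the total probability of the derivations with string yield $w$ and bracketing $T$.

A *parser* is a possibly randomised map from strings to bracketings. It returns $\emptyset$ if it fails. For an interval $I$ of positions, $w|_I$ is the substring at $I$, and $T|_I$ is the set of members of $T$ contained in $I$.

**Definition 2.1.** *A parser is $K$-local on a set of strings if, for every interval $I$ and string $v$, there is a probability distribution $\mu_{I,v}$ on bracketings of $I$ such that, for every $w$ in the set and every $\beta$, the output $T$ on $w$ satisfies*

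$$\Pr[\,I\in T\text{ and }T|_I=\beta\,]\le K\,\mu_{I,\,w|_I}(\beta).$$

Informally, the context passes at most $\log K$ bits into a constituent. Nothing is assumed about running time. When no set is mentioned, we mean all strings.

**Lemma 2.2.** *For a weighted context-free grammar with $K$ nonterminals, sampling from the posterior is $K$-local. For such a grammar in Chomsky normal form, the Viterbi chart parser is $K$-local if ties are broken within each chart item. Any method of choosing among $r$ posterior samples, or among the parses of an $r$-best chart parser with such tie-breaking, is $rK$-local.*

## 3 Structural conditions

Clark's learner requires three properties, which we take in the form given in his appendix.

- A grammar is *anchored* if each nonterminal has a terminal, its anchor, that no other nonterminal introduces.
- It is *strictly upward monotonic* (SUM) if adding productions always enlarges its tree language.
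- It is *locally unambiguous* (LUA) if, informally, each production has an occurrence in some tree that all derivations of that tree share. We need only his sufficient condition, that each production is used in a tree with a unique derivation.

Our grammar $G$ is in Table 1. The indices $y,p,q$ range over $\{0,1\}$, and addition is modulo 2. The nonterminals of rank 0 are $S,E,A_{yp},B_q,C_q,D_p$, with anchors $s,e,a_{yp},b_q,c_q,d_p$. Those of rank 2 are $M,X,U_{yp},V_p,W_p,Z_p$, and the anchor of such an $F$ is $f_F$.

| Branching production | Effect |
|---|---|
| $S\to X(E,E)$ | writes the centre $ee$ |
| $X\to M(A_{yp},U_{yp}(x,x))$ | writes an $a$ |
| $U_{0p}\to V_p(B_q,M(x,x))$ | writes a filler $b$ |
| $U_{1p}\to V_p(M(x,x),C_q)$ | writes a filler $c$ |
| $V_p\to W_{p+q}(B_q,M(x,x))$ | writes a $b$ |
| $W_p\to Z_{p+q}(M(x,x),C_q)$ | writes a $c$ |
| $Z_p\to M(X(x,x),D_p)$ | writes a $d$ |

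*Table 1: The grammar $G$. Each nonterminal also has one lexical production, which introduces its anchor.*

The grammar works in *rounds*, each leading from $X$ back to $X$. A round writes one word in each of four blocks, the $a$-, $b$-, $c$- and $d$-block. We call these four words *checked*. Each carries a bit (for $a_{yp}$, the bit $p$), and the four bits have even parity.

The round also writes a *filler*, which carries an arbitrary bit. The filler goes in the $b$-block if $y=0$ and in the $c$-block if $y=1$. The sequence $y_1\dots y_n$ of these choices is the *mask* of the sentence, and it can be read from the $a$-block. The $a$- and $c$-blocks grow rightwards and the other two grow leftwards. Here is a sentence with two rounds, its fillers starred:

$$\begin{array}{l|cccccccccccc}\text{word}&a_{01}&a_{10}&b_0&b_1&b_0&e&e&c_1&c_0&c_1&d_1&d_1\\ \text{round}&1&2&2&1&1^*&&&1&2^*&2&2&1\end{array}$$

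Let $L_n$ be the set of sentences with exactly $n$ rounds. These are the sentences of $G$ of length $N=5n+2$, and there are $2^{5n}$ of them.

For $0<\eta<1$ we make $G$ probabilistic as follows. The nonterminals $S$ and $X$ use their lexical production with probability $\eta$, and $U_{yp},V_p,W_p,Z_p$ use theirs with probability $\eta^2$. Each of these shares its remaining probability equally among its branching productions. The other nonterminals have only one production. Every sentence of $L_n$ then has probability

$$\eta\,(1-\eta)^{n+1}(1-\eta^2)^{4n}\,2^{-5n}.\tag{1}$$

Conditional on its length, a sentence is therefore uniform on $L_n$.

**Proposition 3.1.** *$G$ is anchored, SUM and LUA. Each of its sentences has exactly one derivation, which can be found in linear time.*

Clark's algorithm therefore learns $G$ from its derived trees.

## 4 The lower bound

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$ there is a $\gamma>0$ such that the following holds for all $n,k,K\ge1$. Let $w$ be uniform on $L_n$, let $T$ be the output on $w$ of a parser that is $K$-local on $L_n$, and put*

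$$\Delta=41\,K\,n^3\,2^{-\gamma n/\log^2(2k)}.$$

*(a) Suppose an FCFTG with at most $k$ nonterminals generates no string of length $5n+2$ outside $L_n$. Then the probability that it has a tree with yield $w$ and bracketing $T$ is at most $\Delta$.*

*(b) Let $Q$ be any probabilistic FCFTG with at most $k$ nonterminals. Then with probability at least $1-\Delta$,*

$$Q(w,T)\le 2^{-(6-\varepsilon)n}.$$

*More precisely, there is a set $\mathcal E_n$ of bracketed sentences of $L_n$ that contains $(w,T)$ with probability at least $1-\Delta$, and in which the bracketings of any one sentence have total $Q$-probability at most $2^{-(6-\varepsilon)n}$.*

The second grammar need not satisfy any structural condition, and it may be chosen with full knowledge of the parser. For fixed $k$ and $K$, part (b) gives a cross-entropy of at least $(6-o(1))n$ bits. By (1), $G$ itself approaches $5n$ bits when $\eta$ is small. Note also that $\Delta\to0$ when $k,K\le2^{n^{1/4}}$.

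The idea of the proof is this. Any three of the four checked bits of a round are independent, so a grammar gains from the parity only if it generates all four close together in its derivation. A TAG can do that only by adjoining around a constituent that runs from near the checked $b$ to near the checked $c$. The fillers move these positions along a random walk that is determined by the mask. But the mask lies outside all such constituents, and the words inside them reveal only its number of ones.

**Corollary 4.2.** *Draw sentences from $G$ and bracket them with a $K$-local parser.*

*(a) For any $\eta$ and $K$, the resulting distribution on bracketed sentences is not that of any probabilistic FCFTG.*

*(b) For fixed $k$ and $K$, its total variation distance from that of every probabilistic FCFTG with at most $k$ nonterminals tends to 1 as $\eta\to0$, uniformly over parsers and grammars.*

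The next proposition shows that the constant 6 is optimal, that the exponential dependence on $n$ cannot be improved beyond the value of the exponent, and that locality cannot be dropped.

**Proposition 4.3.**

*(a) For every $\varepsilon>0$ there are a 1-local parser and a finite-state probabilistic FCFTG $Q$ such that $Q(w,T)\ge2^{-(6+\varepsilon)n}$ for all large $n$ and all $w\in L_n$.*

*(b) The parser that returns the bracketing assigned by $G$ is $2^n$-local on $L_n$.*

*(c) There is a weighted context-free grammar under which, for every $n\ge1$ and $w\in L_n$, the unique bracketing of greatest total weight, summed over labellings, is the one assigned by $G$.*

## 5 Discussion

It is well known that the tree sets of TAGs can have context-free path languages, and so need not be those of context-free grammars (Vijay-Shanker et al., 1987). This does not prevent an overgenerating context-free grammar from finding the right tree for each sentence. It also says nothing about other TAGs for the same strings. Theorem 4.1 deals with both possibilities.

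The closest result that we know is by Li and Risteski (2021). They show that parsers with bounded or one-sided context cannot reproduce the most likely parses of certain PCFGs. There the trees to be found are given. Here the parser may choose any trees it likes, and we show that no TAG can make use of them.

Two-step TAG parsers (Harbusch, 1990; Poller and Becker, 1998) also begin with a context-free pass. They hand on a whole chart rather than one tree, so our bound does not apply to them. The lower bounds of Satta (1994) and Bringmann and Wellnitz (2017) concern worst-case running time and rest on complexity hypotheses. Ours concerns information, and holds for almost all long sentences of a grammar that can be parsed in linear time.

Our tools are familiar ones. Cutting derivations into interchangeable parts goes back to the interchange lemma of Ogden et al. (1985), and to size bounds for context-free grammars such as those of Filmus (2011). Lemma A.5 is a standard kind of tensorisation argument. Proposition 4.3(c) uses the automaton for binary expansions of Rabin (1963).

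The theorem leaves several routes open. One is to learn discontinuous structure directly from strings, as Clark (2021b) does for a class of well-nested multiple context-free grammars. Another is to let the second stage revise brackets or consult a parse forest. A third is to decode non-locally, by summing over labellings or by maximising expected bracket recall (Goodman, 1996). Proposition 4.3(c) shows that summing can succeed on $G$, although it does not suggest how the grammar involved could be learned.

Finally, $G$ is artificial, and natural languages may avoid this difficulty. If they do, the reason is some further property, one that does not follow from anchoring, SUM and LUA.

## References

Karl Bringmann and Philip Wellnitz. 2017. Clique-based lower bounds for parsing tree-adjoining grammars. In *Proceedings of CPM*. arXiv:1803.00804.

Alexander Clark. 2021a. Strong learning of probabilistic tree adjoining grammars. In *Proceedings of the Society for Computation in Linguistics*, pages 406–414.

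Alexander Clark. 2021b. Strong learning of some probabilistic multiple context-free grammars. In *Proceedings of the 17th Meeting on the Mathematics of Language*, pages 23–37.

Alexander Clark and Nathanaël Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the Association for Computational Linguistics*, 8:409–422.

Yuval Filmus. 2011. Lower bounds for context-free grammars. *Information Processing Letters*, 111(18):895–898.

Joshua Goodman. 1996. Parsing algorithms and metrics. In *Proceedings of ACL*.

Karin Harbusch. 1990. An efficient parsing algorithm for tree adjoining grammars. In *Proceedings of ACL*.

Stephan Kepser and Jim Rogers. 2011. The equivalence of tree adjoining grammars and monadic linear context-free tree grammars. *Journal of Logic, Language and Information*, 20(3):361–384.

Yuchen Li and Andrej Risteski. 2021. The limitations of limited context for constituency parsing. In *Proceedings of ACL-IJCNLP*. arXiv:2106.01580.

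William Ogden, Rockford J. Ross, and Karl Winklmann. 1985. An "interchange lemma" for context-free languages. *SIAM Journal on Computing*, 14(2):410–415.

Peter Poller and Tilman Becker. 1998. Two-step TAG parsing revisited. In *Proceedings of TAG+4*.

Michael O. Rabin. 1963. Probabilistic automata. *Information and Control*, 6(3):230–245.

Giorgio Satta. 1994. Tree-adjoining grammar parsing and Boolean matrix multiplication. *Computational Linguistics*, 20(2):173–191.

K. Vijay-Shanker, David J. Weir, and Aravind K. Joshi. 1987. Characterizing structural descriptions produced by various grammatical formalisms. In *Proceedings of ACL*.

## Appendix

### A.1 The grammar

*Proof of Proposition 3.1.* Anchoring holds by construction.

Call the nonterminals of rank 2 other than $M$ *active*, and call their branching productions *moves*. Apart from $S\to s$, a derivation consists of $S\to X(E,E)$, a sequence of moves, and lexical productions. Its derived tree has a single spine of rank 2 nodes. The lowest has children $e,e$. Each of the others has one leaf child, which is not $e$. Exactly one spine node, the *active node*, has a label other than $f_M$, and this label names the last active nonterminal.

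The moves of $X$ and $Z_p$ attach a leaf above the active node. Read from the top down, these *upper* leaves are in order of generation. The remaining moves attach *lower* leaves, which are in order of generation when read from the bottom up.

Each active nonterminal writes in one fixed block, and its move is determined by the word that it writes. So the moves can be replayed deterministically, either from the two sequences of leaves or from the four blocks of the string. This gives unambiguity and linear-time parsing. Every production is used in some derivation, so $G$ is LUA.

For SUM, let $Y\to t$ be a production not in $G$, and let $\phi(t)$ be $t$ with its nonterminals replaced by their anchors. It suffices to find a generated tree in which replacing an occurrence of the anchor of $Y$ by $\phi(t)$ gives a tree that $G$ does not generate. There are four cases.

*$Y=S$.* Take the tree $s$. The only generated trees with at most two leaves are $s$ and $f_X(e,e)$, and both come from productions already present.

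*$Y$ is active.* Take a derivation that stops at $Y$ after $j$ moves, and suppose that the modified tree is generated. It then has exactly one active node. If $t$ is lexical, the two sequences of leaves are unchanged, so the replay ends at $Y$ and $t=f_Y(x,x)$. If $t$ is branching, exactly one of its rank 2 symbols is $M$, and the replacement appends one leaf to the upper or the lower sequence. The replay makes the same first $j$ moves, reaches $Y$, and makes one more move, which must be $Y\to t$. In both cases the production was already in $G$, a contradiction.

*$Y=M$.* Take the tree $f_M(a_{00},f_{U_{00}}(e,e))$. A new lexical production creates a second active node. So does a branching one, unless both of its rank 2 symbols are $M$. In that case the result has two upper leaves and no lower leaf. This is impossible, since the second move always attaches a lower leaf.

*$Y$ has rank 0 and is not $S$.* A branching $t$ creates either a node with two non-leaf children, or an $e$ whose sibling is not a leaf. Neither occurs in a generated tree. If $t$ is lexical and $Y=E$, the lowest node no longer has children $e,e$. For any other $Y$, take a derivation whose last move introduces $Y$ and is not a move of some $U_{yp}$; Table 1 shows that one exists. Changing that leaf would require a second move with the same active nonterminals on its left and right sides but a different leaf. Only the $U_{yp}$ have such pairs of moves. ∎

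### A.2 Local parsers

*Proof of Lemma 2.2.* Intervals of length 1 have only one bracketing, so let $|I|\ge2$. If $I\in T$, consider the highest node with span $I$, and let $A$ be its label. The subtree at this node determines $T|_I$.

Under posterior sampling, condition on $A$ and on the rest of the tree. The subtree then has the inside distribution of $A$ on $w|_I$. In a Viterbi chart it is the one subtree stored for $(A,I)$, which depends only on $A$, $I$ and $w|_I$. In either case the probability in Definition 2.1 is at most a sum of $K$ distributions, one for each $A$, evaluated at $\beta$. Let $\mu_{I,w|_I}$ be their average.

An $r$-best chart stores $r$ subtrees for each item, which gives $rK$ terms. For $r$ samples, apply a union bound. ∎

Fix an integer $h\ge1$ and a number $\delta\in(0,1]$. Let $T$ be a bracketing of $w\in L_n$. A member of $T$ is *central* if it begins at a $b$ and ends at a $c$. Central brackets all contain $ee$, so they are nested.

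Round $i$ is *matched* if some central bracket begins within $h$ positions of the round's checked $b$ and ends within $h$ positions of its checked $c$. We call $T$ *aligned* with $w$ if at least $\delta n$ rounds are matched.

**Lemma A.1.** *Let $\xi_i$ be a simple random walk, let $g_1,\dots,g_n$ be fixed reals, and let $J$ be the number of $i\in\{1,\dots,n\}$ with $|\xi_i-g_i|\le4h$. Then*

$$\Pr[J\ge\delta n]\le2\cdot2^{-\delta^2n/(50h)^2}.$$

*Proof.* Put $m=\lfloor\delta^2n/(50h)^2\rfloor$. We may assume that $m\ge1$.

A walk of $j$ steps takes any given value with probability at most $j^{-1/2}$. An interval of length $8h$ contains at most $5h$ integers of a given parity. So, given the walk up to time $i$, time $i+j$ is counted in $J$ with probability at most $5h/\sqrt j$. Summing over the gaps between $m$ counted times,

$$\mathbb E\binom Jm\le\sum_{j_1+\dots+j_m\le n}\ \prod_{t=1}^m\frac{5h}{\sqrt{j_t}}\le\exp(m)\Big(5h\sum_{j\ge1}\frac{\exp(-jm/n)}{\sqrt j}\Big)^m.$$

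The inner sum is at most the corresponding integral, which is $\sqrt{\pi n/m}$. Since $5\sqrt\pi\exp(1)<25$, the expectation is at most $(25h\sqrt{n/m})^m$.

If $J\ge\delta n$ then $\binom Jm\ge(\delta n/m)^m$. Markov's inequality now gives

$$\Pr[J\ge\delta n]\le\big(25h\sqrt{m/n}\,/\delta\big)^m\le2^{-m}.\qquad∎$$

**Lemma A.2.** *If $w$ is uniform on $L_n$ and $T$ is the output of a parser that is $K$-local on $L_n$, then*

$$\Pr[T\text{ is aligned with }w]\le40\,Kn^3\,2^{-\delta^2n/(50h)^2}.$$

*Proof.* Let the checked $b$ of round $i$ be the $l_i$th word to the left of $ee$, and let the checked $c$ be the $r_i$th word to the right. Each round writes its filler before these two words, so

$$l_i+r_i=3i,\qquad r_i-l_i=\xi_i:=\sum_{j\le i}(2y_j-1).$$

Describe central brackets by pairs $(l,r)$ in the same way, and fix a nested family of such pairs. For each $i$, consider the members with $|l+r-3i|\le2h$. Any two of them are nested and differ in length by at most $4h$, so their values of $r-l$ differ by at most $4h$. Let $g_i$ be the midpoint of the range of these values, or 0 if there are none.

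If $(l,r)$ matches round $i$, then it is one of these members and $|r-l-\xi_i|\le2h$. Hence $|\xi_i-g_i|\le4h$. By Lemma A.1, the family matches $\delta n$ rounds for at most a fraction $\theta=2\cdot2^{-\delta^2n/(50h)^2}$ of all $2^n$ masks.

Let $v$ be the part of $w$ between the $a$-block and the $d$-block, which always occupies positions $n+1,\dots,4n+2$. Its $3n$ bits are uniform and independent of the mask, because the $d$-block absorbs the parities. So there are $(n+1)2^{3n}$ possible strings $v$. A pair $(y,v)$ has probability $2^{-4n}$ if the block lengths of $v$ agree with the number of ones in $y$, and probability 0 otherwise.

If $T$ is aligned, its largest central bracket $I$ lies within $v$, and $T|_I$ contains all the central brackets. By locality, the probability that $T$ is aligned is at most

$$\sum_I\sum_v2^{-3n}\sum_\beta K\mu_{I,v|_I}(\beta)\cdot2^{-n}\,\#\{y\text{ agreeing with }v:\ \beta\text{ matches at least }\delta n\text{ rounds}\}.$$

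Once $v$ and $\beta$ are fixed, the central brackets of $\beta$ form a fixed nested family of pairs, so $2^{-n}\#\{\cdots\}\le\theta$. There are at most $\binom{3n+2}2\le10n^2$ intervals $I$. The total is at most $10n^2(n+1)K\theta\le20Kn^3\theta$. ∎

### A.3 Cutting derivations

Consider a derivation tree of an arbitrary FCFTG, with string yield of length $N$ and bracketing $T$. Each position is introduced by one lexical production. For a derivation node $\nu$, let $P(\nu)$ be the set of positions introduced at or below it. If two such sets intersect, then one node is an ancestor of the other.

By induction on derivations, the two variables of any stub of rank 2 are siblings. Call their parent the *foot*. It follows that

$$P(\nu)=I\setminus H,\tag{2}$$

where $I$ and $H$ are the spans, in the final derived tree, of the root and the foot of the stub derived at $\nu$. For rank 0 we take $H=\emptyset$. Each of $I$ and $H$ is either empty or a member of $T$.

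Fix an integer $\ell$ with $12\le\ell\le N$. Working upwards, define the *load* of a derivation node as follows. A lexical node has load 1 if it introduces a position, and load 0 otherwise. A branching node has the total load of its uncut children. A node is *cut* if its load is at least $\ell/3$, or if it is the root.

A *piece* consists of a cut node and the descendants that can be reached from it without meeting another cut node. The piece *owns* the positions introduced by its nodes. Derivation nodes have at most three children, so each piece owns at most $\ell$ positions. Each piece except the top one owns at least $\ell/3$. There are therefore at most $3N/\ell+1$ pieces.

A piece is a partial derivation, with open nonterminals where its child pieces are attached. To form its *skeleton*, read its tree yield from left to right and write:

- $\bullet$ for each terminal leaf other than $\lambda$;
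- $\circ$ for each open nonterminal of rank 0;
- $\langle$ and $\rangle$ around the material below each open nonterminal of rank 2;
- $\square$ for the pair of variables, if there is one.

Order the children of a piece by the occurrences of $\circ$ and $\langle$ in its skeleton. The *template* of the derivation is the preorder list of the pieces, each given by its root nonterminal followed by its skeleton.

The template determines the tree of pieces. It also determines which piece owns each position. To see this, substitute each child's skeleton for its $\circ$, or substitute the parts before and after the child's $\square$ for its $\langle$ and $\rangle$.

A function on strings of length $N$ is a *product* over a partition of the positions if it has the form $\prod_pq_p(w|_p)$, where $p$ ranges over the parts and each $q_p$ is nonnegative.

**Lemma A.3.** *For a grammar with at most $k$ nonterminals, there are at most $(3k\ell)^{16N/\ell}$ templates with $N$ positions. For each template $\sigma$, the set $R_\sigma$ of strings having a derivation with template $\sigma$ is a Cartesian product over the pieces. If the grammar is probabilistic, the total probability $Q_\sigma(w)$ of these derivations of $w$ is a product over the pieces, and $\sum_wQ_\sigma(w)\le1$.*

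*Proof.* Let $m=\lfloor4N/\ell\rfloor$. This is at least the number of pieces, and at least $3N/\ell$. Each piece accounts for at most four symbols other than $\bullet$: its nonterminal, its $\square$, and one or two symbols in its parent's skeleton. After padding with blanks, a template is a word with $N$ bullets and $4m$ symbols from an alphabet of size $k+5$. The number of such words is

$$\binom{N+4m}{4m}(k+5)^{4m}\le\big(3(1+\ell/12)\cdot6k\big)^{4m}\le(3k\ell)^{16N/\ell}.$$

Now fix a template $\sigma$ that occurs. For each entry $p$, let $\mathcal P_p$ be the set of partial derivations such that:

- the root nonterminal and the skeleton are those of $p$;
- the open nonterminals are, in order, the root nonterminals of the children of $p$;
- every node other than the root has load less than $\ell/3$, where open nonterminals contribute nothing.

Choose one member of each $\mathcal P_p$ and assemble them into a derivation. The load at the root of each member is its number of bullets, which is at least $\ell/3$ except possibly at the top. By induction upwards, the cut nodes of the assembled derivation are exactly the roots of the chosen members.

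Assembly is thus a bijection from $\prod_p\mathcal P_p$ to the derivations with template $\sigma$. It multiplies weights, and the member chosen for $p$ alone determines $w|_p$. This proves both product claims. The derivations with template $\sigma$ are a subset of all derivations, so their total probability is at most 1. ∎

Given $w\in L_n$ and a partition of its positions, call a round *whole* if its four checked words lie in one part, and *split* otherwise.

**Lemma A.4.** *Take a derivation of $w\in L_n$ in any FCFTG, with bracketing $T$, and partition the positions by ownership. At most $\frac\ell4(3+N/h)$ rounds are whole but not matched by $T$.*

*Proof.* Only pieces that own a position in each of the four blocks can contain a whole round. We consider just these pieces, and identify each with its root $\nu$.

At most one of them has the entire $b$-block inside $P(\nu)$. Indeed, if there were two, one would lie above the other, and the higher one would own no $b$. The same holds for the $c$-block. Set aside these pieces, of which there are at most two.

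For any remaining $\nu$, write $P(\nu)=I\setminus H$ as in (2). The interval $I$ meets the $a$-block and the $d$-block, so it contains everything between them. The interval $H$ must therefore meet both the $b$-block and the $c$-block. It contains neither block entirely, since $P(\nu)$ meets both. So $H$ is a central bracket of $T$, and $P(\nu)$ contains the first position of the $b$-block.

The remaining nodes thus lie on one path. List them from the top down as $\nu_1,\dots,\nu_r$, with brackets $H_1,\dots,H_r$. Since $P(\nu_{j+1})\subseteq P(\nu_j)$, we have $H_j\subseteq H_{j+1}$.

For $j<r$, a $b$ or $c$ owned by $\nu_j$ lies in $P(\nu_j)\setminus P(\nu_{j+1})$, and hence in $H_{j+1}\setminus H_j$. If this set has at most $h$ elements, then $H_j$ matches every whole round of the piece. The sets $H_{j+1}\setminus H_j$ are disjoint, so at most $N/h$ of them are larger than this. Set aside the corresponding pieces, and also $\nu_r$.

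In all we have set aside at most $3+N/h$ pieces, and each contains at most $\ell/4$ whole rounds. ∎

### A.4 Product measures

**Lemma A.5.** *Let $q$ be a product over a partition of $\{1,\dots,N\}$, with total mass at most 1. Let $L'$ be the set of $w\in L_n$ in which at least $s$ rounds are split. Then*

$$\sum_{w\in L'}\sqrt{q(w)}\le2^{(5n-s)/2}.$$

*Proof.* For a mask $y$, let $\Omega_y$ be the set of strings obtained from a sentence with mask $y$ by giving its $5n$ bits arbitrary values, whether or not the parities hold. The sets $\Omega_y$ are disjoint, and each is a Cartesian product over the positions. Which rounds are split depends only on $y$.

Fix a $y$ with $q(\Omega_y)>0$ and at least $s$ split rounds. Let $\bar q$ be $q$ conditioned on $\Omega_y$. Under $\bar q$ the parts are independent. They remain independent when we condition on the bits of any set of rounds.

Consider the conditional distribution $\pi$ of the five bits of one round, given the earlier rounds. Sixteen of the 32 values satisfy the parity condition. By Cauchy–Schwarz, the sum of $\sqrt\pi$ over these values is at most 4.

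If the round is split, choose a part that contains some but not all of its checked words. Let $u$ be the round's bits in that part and $v$ its other bits. Then $u$ and $v$ are independent, with $|u|+|v|=5$. The parity condition reads $\chi(u)=\chi'(v)$, where $\chi$ and $\chi'$ are sums of nonempty sets of bits. Applying Cauchy–Schwarz to $u$ and to $v$, and then over $j$, bounds the sum of $\sqrt\pi$ by

$$\sum_{j\in\{0,1\}}\sqrt{2^{|u|-1}\Pr[\chi=j]}\ \sqrt{2^{|v|-1}\Pr[\chi'=j]}\le2^{3/2}.$$

Write $\bar q$ as the product of these conditional distributions, and sum out the rounds from last to first. This gives

$$\sum_{w\in L_n\cap\Omega_y}\sqrt{q(w)}\le2^{2n-s/2}\sqrt{q(\Omega_y)}.$$

Finally, $\sum_y\sqrt{q(\Omega_y)}\le2^{n/2}$, again by Cauchy–Schwarz. ∎

### A.5 The main theorem

*Proof of Theorem 4.1.* Put $\delta=\varepsilon/8$. Let $\ell=\lceil C\log(2k)\rceil$, where $C\ge12$ depends only on $\delta$ and is large enough that $112\log(3k\ell)\le\delta\ell$ for all $k$. Let $h=\lceil4\ell/\delta\rceil$. Since $h=O_\varepsilon(\log(2k))$, it suffices to prove the theorem with

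$$\Delta=41\,Kn^3\,2^{-\delta^2n/(50h)^2}.$$

If $n<h$ this exceeds 1 and there is nothing to prove, so let $n\ge h$. Then $\ell\le N\le7n$, and by Lemma A.3 there are at most $2^{\delta n}$ templates.

The bound in Lemma A.4 is at most $\frac\ell4\cdot\frac{10n}h\le\delta n$. So if a derivation of $w\in L_n$ has a bracketing that is not aligned, its template splits at least $(1-2\delta)n$ rounds of $w$. Let $L_\sigma$ be the set of sentences of $L_n$ in which $\sigma$ splits that many rounds. Suppose that for each $\sigma$ we are given a product $q_\sigma$ over its pieces, of total mass at most 1. Lemma A.5 gives

$$\sum_\sigma\sum_{w\in L_\sigma}\sqrt{q_\sigma(w)}\le2^{\delta n}\,2^{(5n-(1-2\delta)n)/2}=2^{(2+2\delta)n}.\tag{3}$$

(a) Take $q_\sigma$ to be uniform on $R_\sigma$. It is a product by Lemma A.3. By hypothesis $R_\sigma\subseteq L_n$, so $q_\sigma\ge2^{-5n}$ on $R_\sigma$. Every sentence that has a tree whose bracketing is not aligned therefore contributes at least $2^{-5n/2}$ to (3). Such sentences form a fraction at most $2^{-(1/2-2\delta)n}\le2^{-2\delta n}$ of $L_n$.

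If the grammar has a tree with yield $w$ and bracketing $T$, then either $w$ is one of these sentences or $T$ is aligned. Adding $2^{-2\delta n}$ to the bound of Lemma A.2 gives at most $\Delta$.

(b) Take $q_\sigma=Q_\sigma$. Let $Q^-(w)$ be the sum of $Q(w,T')$ over the bracketings $T'$ that are not aligned with $w$. Then

$$Q^-(w)\le\sum_{\sigma:\,w\in L_\sigma}Q_\sigma(w).$$

The square root is subadditive, so (3) gives $\sum_{w\in L_n}\sqrt{Q^-(w)}\le2^{(2+2\delta)n}$. Hence the number of $w\in L_n$ with $Q^-(w)>2^{-(6-\varepsilon)n}$ is at most

$$2^{(2+2\delta)n}\,2^{(3-\varepsilon/2)n}=2^{5n}\,2^{-2\delta n}.$$

Let $\mathcal E_n$ consist of the pairs $(w,T')$ such that $w$ is not one of these sentences and $T'$ is not aligned with $w$. The bound on $Q$ holds by construction. By Lemma A.2, the parser's output lies outside $\mathcal E_n$ with probability at most $\Delta$. ∎

*Proof of Corollary 4.2.* (a) A grammar with that distribution would generate exactly the strings of $G$. It would also have a tree for every bracketing that the parser outputs with positive probability. This contradicts Theorem 4.1(a) as soon as $\Delta<1$.

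(b) Take $\varepsilon=1/2$, and let $\mathcal E$ be the union of the sets $\mathcal E_n$ for $n\ge\eta^{-1/2}$. Its $Q$-probability is at most $\sum_{n\ge\eta^{-1/2}}2^{-n/2}$, which tends to 0.

A derivation of $G$ begins at most $1/\eta$ rounds in expectation, so it stops in the middle of a round with probability at most $4\eta$. It stops at $S$, or at $X$ after fewer than $\eta^{-1/2}$ rounds, with probability $O(\sqrt\eta)$. In all other cases the sentence is uniform on some $L_n$ with $n\ge\eta^{-1/2}$. Since $\Delta\to0$ as $n\to\infty$, the parsed sentence lies in $\mathcal E$ with probability tending to 1. All these estimates depend only on $\eta$, $k$ and $K$. ∎

### A.6 Sharpness

*Proof of Proposition 4.3.* (a) The parser that always returns the right-branching bracketing is 1-local. Let $Q$ generate right-branching trees from left to right, using productions of the form $A\to M(B,A')$, where $M$ has only a lexical production. It passes through the blocks in order and chooses each word uniformly from the vocabulary of its block. After each word it leaves the block with a small fixed probability.

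The choice of words costs 2 bits for each $a$ and 1 bit for each $b$, $c$ and $d$, which makes $6n$ bits. If the leaving probability is small enough, the block lengths cost at most $\varepsilon n/2+O(1)$ bits.

(b) The bracketing that $G$ assigns depends only on the mask. Let $\mu_{I,v}$ be uniform on the restrictions to $I$ of those among these $2^n$ bracketings that contain $I$.

(c) Read from the top down, the spine leaves of a tree of $G$ with $n$ rounds follow the pattern $(ad)^n(cb(b|c))^n$, ignoring subscripts. The pairs come in the order of rounds $1,\dots,n$, and the triples in the order $n,\dots,1$.

A finite automaton with nonnegative weights that reads sequences in $(ad)^*(cb(b|c))^*$ can be regarded as a weighted linear context-free grammar. The grammar writes each $a$ or $b$ on the left and each $c$ or $d$ on the right, and finishes with $ee$.

Let $w\in L_n$ have mask $y$. The sequences that yield $w$ correspond to the masks $z$ with as many ones as $y$, where $z_i$ records whether the triple for round $i$ ends in a $c$. Different $z$ give different bracketings, and $z=y$ gives that of $G$. The total weight of a bracketing is the value of the automaton on its sequence. Put

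$$\alpha=\sum_iy_i2^{-i},\quad\alpha'=\sum_i(1-y_i)2^{-i},\quad\zeta=\sum_iz_i2^{-i},\quad\zeta'=\sum_i(1-z_i)2^{-i}.$$

Each of these is computed by a fixed automaton with nonnegative weights. For $\alpha$, guess an $a$ with $y_i=1$, and multiply by $1/2$ for it and for each earlier $a$. For $\zeta$, guess a triple that ends in $c$, and multiply by $1/2$ for it and for each later triple. The other two are similar.

Such automata are closed under sums and pointwise products. So one of them computes

$$(\alpha+\zeta')(\alpha'+\zeta)=(1-2^{-n})^2-(\alpha-\zeta)^2,$$

and this has its unique maximum at $z=y$. ∎
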